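# Negative moments of growing order and the left tail of the CREM partition function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho proved that, at high temperature and for a covariance function that is regular near the origin, each fixed negative moment of the partition function of the continuous random energy model (CREM) is comparable with the same power of its mean. We ask what happens when the order $s$ grows with the depth $N$. For a Lipschitz covariance function and any positive temperature, we express the logarithm of the moment of order $-s$ through the free energy of a subtree rooted at depth $\log_2 s$, with error $O(s)$ uniformly in $N$ and $s\geq1$. For any non-decreasing right-continuous covariance function we compute the limit along $s=2^{tN}$ and invert it. Thus negative moments at one temperature determine the covariance function, although the free energy only sees its concave hull. We also obtain the lower large deviations of the free energy. In the Lipschitz case we locate the lower quantiles of the log-partition function up to a bounded error, and describe the Gibbs measure conditioned on a small partition function.

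**MSC2020 subject classifications:** 60K35; 60G15; 60F10; 60J80.

## 1 Introduction

The continuous random energy model of Bovier and Kurkova [2], which goes back to Derrida and Spohn [7], is a Gaussian field on the binary tree $\mathbb T_N$ of depth $N$. Write $|u|$ for the depth of a vertex, $w\geq u$ if $w$ descends from $u$, and $u\wedge w$ for the last common ancestor. The CREM with covariance function $A$ is the centered Gaussian process with
$$\mathbb E[X_uX_w]=N\,A\big(|u\wedge w|/N\big),\qquad u,w\in\mathbb T_N .$$
Its partition function at inverse temperature $\beta\in(0,\infty)$ is
$$Z=Z_{\beta,N}=\sum_{|w|=N}e^{\beta X_w}.$$

Ho [11] showed that $\mathbb E[Z^{-s}]\leq C(A,\beta,s)\,\mathbb E[Z]^{-s}$ for each fixed $s>0$ and large $N$, at high temperature and under regularity conditions on $A$ near $0$. His argument only branches during the first $O(\log N)$ generations, and the shape of $A$ away from the origin matters only through the critical temperature. This suggests a question: *how large must $s$ be before the negative moments see the rest of $A$, and what do they see?*

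We show that the moment of order $-s$ measures the free energy of the part of the tree below depth $\log_2 s$. Orders between $1$ and $2^N$ therefore scan the whole covariance function.

### 1.1 Main results

The following assumption is in force throughout.

**Assumption 1.1.** The function $A:[0,1]\to[0,1]$ is non-decreasing and right-continuous, with $A(0)=0$ and $A(1)=1$.

Step functions are allowed, so the generalized random energy model (GREM) is included. For $t\in[0,1)$, let $\hat A_t$ be the least concave majorant of the restriction of $A$ to $[t,1]$, and let $\hat A_t'$ be its right derivative. By Theorem 3.3 of [2], whose proof needs no smoothness of $A$ (see [11, Section 1.1]),
$$\lim_{N\to\infty}\frac{\mathbb E[\log Z]}{N}=\int_0^1 f\Big(\beta\sqrt{\hat A_0'(x)}\Big)dx,\qquad 
f(x)=\begin{cases}\log 2+x^2/2,&x\leq\sqrt{2\log2},\\ x\sqrt{2\log2},&x>\sqrt{2\log 2}.\end{cases}\tag{1.1}$$
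The high temperature regime is $\beta<\beta_c=\sqrt{2\log2/\hat A_0'(0)}$.

For a vertex $u$ of depth $k$, set
$$Z^u=\sum_{|w|=N,\ w\geq u}e^{\beta(X_w-X_u)},\qquad \phi_k=k\log2+\mathbb E[\log Z^u].$$
We also set
$$v_j=\beta^2N\Big(A\big(\tfrac jN\big)-A\big(\tfrac{j-1}N\big)\Big),\qquad \tau=\tau(N)=\sum_{j=1}^N2^{-j}v_j>0 .$$
The number $\tau$ is the variance of the average of $\beta X_w$ over the leaves. For $s>0$, let $k(s)$ be the integer of $\{0,\dots,N\}$ closest to $\lfloor\log_2s\rfloor$.

**Theorem 1.2.** *Suppose that $A$ is Lipschitz, and let $\beta>0$. There is a constant $C$, depending only on $\beta^2\mathrm{Lip}(A)$, such that for all $N\geq1$ and $s\geq1$,*
$$\Big|\log\mathbb E[Z^{-s}]-\frac{\tau s^2}{2}+s\,\phi_{k(s)}\Big|\leq Cs .$$

The Lipschitz condition is necessary for such a bound (Remark 4.3). It is not needed for the leading order of $\phi_{k(s)}$, which is explicit. Define
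$$F_\beta(t)=t\log2+\int_t^1f\Big(\beta\sqrt{\hat A_t'(x)}\Big)dx,\qquad \psi(a)=f(\beta\sqrt a)-\log2 ,$$
with $F_\beta(1)=\log 2$. The function $\psi$ is an increasing concave bijection of $[0,\infty)$.

**Theorem 1.3.** *Let $\beta>0$.*

*(i) If $s_N\geq1$ and $N^{-1}\log_2s_N\to t\in[0,1]$, then*
$$\log\mathbb E[Z^{-s_N}]=\frac{\tau s_N^2}2-s_NN\big(F_\beta(t)+o(1)\big).$$

*(ii) The function $F_\beta$ is continuous and non-increasing, and it determines $A$. Let $B=F_\beta(0)-F_\beta$, and let $\hat B_t$ be the least concave majorant of $B$ on $[t,1]$. Then*
$$A(t)=1-\int_t^1\psi^{-1}\big(\hat B_t'(x)\big)dx,\qquad t\in[0,1).$$

**Remark 1.4.** One need not know $\tau$ to recover $A$. By (i), $F_\beta(t)$ is the limit of $(2sN)^{-1}\log\big(\mathbb E[Z^{-2s}]/\mathbb E[Z^{-s}]^4\big)$ along $s=2^{tN}$.

Since $\psi(a)\leq\beta^2a/2$, we have $F_\beta(t)\leq\log2+\beta^2(1-A(t))/2$. For $t<1$, equality holds exactly when $\beta\leq\beta_c(t):=\sqrt{2\log2/\hat A_t'(t)}$. In that case the ratio bounded in [11] satisfies
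$$\mathbb E[Z^{-s}]\,\mathbb E[Z]^s=\exp\Big(\frac{\tau s^2}2+\frac{\beta^2}{2}sN\big(A(t)+o(1)\big)\Big),\qquad s=2^{tN}.$$
This holds for all $t$ if and only if $\beta^2\mathrm{Lip}(A)\leq2\log2$, a threshold that also appears in the sampling results of Lee and Wu [14]. There can thus be a transition in the order $s$ inside the high temperature regime. For $A(x)=x^2$ we have $\hat A_t'=1+t$. If $\log2<\beta^2<2\log 2=\beta_c^2$, the transition occurs at $t_*=2\log2/\beta^2-1$.

We turn to the left tail. For $r\geq1$, define the quantile $q(r)$ and the effective order $m$ by
$$\mathbb P\big(\log Z\leq q(r)\big)=e^{-r},\qquad m=m(r)=\min\big\{r,\sqrt{r/\tau}\big\}.$$

**Theorem 1.5.** *Let $\beta>0$.*

*(i) If $A$ is Lipschitz, there is a constant $C$, depending only on $\beta^2\mathrm{Lip}(A)$, such that for all $N\geq 1$ and $r\geq1$,*
$$\big|q(r)-\phi_{k(m)}+\sqrt{2\tau r}\big|\leq C .$$

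*(ii) For general $A$, if $r=r_N\geq 1$ and $N^{-1}\log_2m\to t\in[0,1]$, then $q(r)=NF_\beta(t)-\sqrt{2\tau r}+o(N)$.*

**Corollary 1.6.** *Let $\beta>0$ and $t_0=\inf\{x:A(x)>0\}$.*

*(i) If $y<F_\beta(t_0)$, then*
$$-\log\mathbb P(Z\leq e^{Ny})\sim\frac{(F_\beta(t_0)-y)^2N^2}{2\tau}.$$

*(ii) If $F_\beta(t_0)<y<F_\beta(0)$, then $F_\beta(t)=y$ has a unique solution $t\in(0,t_0)$, and*
$$\mathbb P(Z\leq e^{Ny})=\exp\big(-2^{tN+o(N)}\big).$$

For example, if $A(x)\sim cx^p$ near $0$ with $c,p>0$, the speed in (i) is of order $N^{1+p}$. Part (ii) concerns functions that vanish near $0$, as in the GREM.

The last result describes how a small partition function is realized. Let $\mu$ be the Gibbs measure on the leaves. Write $\mu(u)=e^{\beta X_u}Z^u/Z$ for the mass of the leaves below $u$, and $\mu^u$ for $\mu$ conditioned on these leaves. Let
$$\Delta_j=\sum_{|u|=j}2^{-j}\log\frac{2^{-j}}{\mu(u)}$$
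be the relative entropy of the uniform measure with respect to $\mu$ at depth $j$. Let $S$ denote Shannon entropy, and set $\mathbb P^r=\mathbb P(\,\cdot\mid\log Z\leq q(r))$.

**Theorem 1.7.** *Suppose that $A$ is Lipschitz, and let $\beta>0$. There is a constant $C$, depending only on $\beta^2\mathrm{Lip}(A)$, such that (i) and (ii) hold for all $N\geq1$, $r\geq1$ and $0\leq j\leq N$.*

*(i) $\mathbb E^r[\Delta_j]\leq C\sqrt{2^j/m}$.*

*(ii) If $|u|=j$, the law of $\mu^u$ under $\mathbb P^r$ has relative entropy at most $Cm/2^j$ with respect to its law under $\mathbb P$.*

*(iii) If $r=r_N$ and $N^{-1}\log_2m\to t\in(0,1)$, then in $\mathbb P^r$-probability,*
$$\frac{S(\mu)}N\to t\log2+\int_t^1\Big(\log2-\frac{\beta^2}2\hat A_t'(x)\Big)_+dx .$$

So the conditioned Gibbs measure is almost uniform above depth $\log_2m$, and a subtree rooted below that depth is almost unaffected. The change takes a bounded number of generations. In the example of Remark 1.4 with $t>t_*$, the integral in (iii) vanishes: the subtrees are frozen, although $\beta<\beta_c$.

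### 1.2 Related models

For the random energy model, the moments and the law of $Z$ were studied by Gardner and Derrida [10], and large deviations at speed $N$ by Fedrigo, Flandoli and Morandin [8]. For multiplicative cascades, Molchan [16] proved the existence of negative moments, and Nikula [17] found the exponent of the left tail in the lognormal case.

The closest work concerns the homogeneous branching random walk, $A(x)=x$. After Chen and He [5] and Roy [19], Fels, Hartung and Louidor [9] computed, up to $o(x)$, the logarithm of the probability that the maximum lies $x$ below its typical value, for $x\leq2^{\sqrt N}$. They showed that the deviation is produced in the first $\log_2x$ generations. Hofstetter and Zeitouni [12] found the leading asymptotics of the log-Laplace transform of the subcritical chaos of a balanced branching random walk. They also proved that suitable tilts flatten the first generations. The role of a logarithmic depth is thus known from these papers. For their homogeneous models, [9] and [12] also identify the analogue of the term of order $s$, which we leave as an error. Removing the spatial average of the field is a standard step for small deviations of multiplicative chaos; see [13, 1, 12].

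We know of no earlier treatment of growing orders or sharp lower deviations for a general CREM. In this setting there is no self-similarity, and subtrees rooted at different depths can be in different phases.

Our main tool is a convexity theorem of W.-K. Chen [4]. He used it to bound negative moments in the Sherrington–Kirkpatrick model, and Liu and Xie [15] used it for directed polymers. Here it bounds a variance under the tilted measure.

### 1.3 Proof strategy

As in [11], we prove an initial estimate and bootstrap it along the tree. Once the average of the field is removed, the inequality of arithmetic and geometric means bounds the moment of order $-s$ of a tree by the moments of order $-s/2$ of its two subtrees. After $\log_2s$ steps the order is bounded, and the initial estimate applies.

The main point is that these steps lose little. The loss in one step is governed by the variance of the free energy of a subtree under the tilt by its own negative power. Chen's theorem converts the upper bound just described into a bound $O(s^{-1}\log s)$ on this variance in the Lipschitz case. The losses are then summable. Their partial sums also control $\Delta_j$, which leads to Theorem 1.7.

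**Outline.** Section 2 contains the initial estimate and Section 3 the bootstrap. We treat the moments in Section 4, the left tail in Section 5 and the conditioned Gibbs measure in Section 6.

## 2 Initial estimate for the subtrees

We treat two cases together.

- In the *Lipschitz case*, $\kappa=1$ and constants depend only on $\bar v=\beta^2\mathrm{Lip}(A)$. Here $v_j\leq\bar v$ for all $j$.
- In the *general case*, $\kappa=N$ and constants depend only on $\beta$.

Unnumbered constants $c,C>0$ may change from line to line.

The increments of $\beta X$ along the edges are independent, with variance $v_j$ at level $j$. For $|u|=k$, let $G^u$ be the average of $\beta(X_w-X_u)$ over the leaves $w\geq u$. It is a centered Gaussian variable with variance
$$\tau_k=\sum_{j=k+1}^N2^{k-j}v_j\leq C\kappa .$$
The covariance of $\beta(X_w-X_u)$ with $G^u$ does not depend on the leaf $w\geq u$. Hence $G^u$ is independent of the centered field $\tilde X^u_w=\beta(X_w-X_u)-G^u$. Define
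$$L^u=k\log2+\log\sum_we^{\tilde X^u_w}=k\log2+\log Z^u-G^u,\qquad g_k(s)=-\frac1s\log\mathbb E[e^{-sL^u}],$$
and $g_k(0)=\mathbb E[L^u]=\phi_k$. The function $g_k$ is smooth and non-increasing. Jensen's inequality gives $L^u\geq N\log2$ and, for $s\geq0$,
$$N\log2\leq g_k(s)\leq\phi_k\leq N\log2+\beta^2N/2 .\tag{2.1}$$
In particular $g_N\equiv\phi_N=N\log 2$. At the root we write $G,\tilde X,L$ and $g=g_0$. Then $\tau_0=\tau$, and
$$\log Z=G+L,\qquad\log\mathbb E[Z^{-s}]=\frac{\tau s^2}2-sg(s).\tag{2.2}$$
Since $G$ is nondegenerate and independent of $L$, the quantile $q(r)$ is well defined.

This section proves the following estimate for small orders.

**Proposition 2.1.** *In both cases, for $0\leq k\leq N$, $|u|=k$ and $0\leq s\leq2/\kappa$,*
$$\mathbb E|L^u-\phi_k|\leq C\sqrt\kappa\qquad\text{and}\qquad g_k(s)\geq\phi_k-C .$$

### 2.1 Gaussian inequalities

Besides Gaussian concentration and the Poincaré inequality, we use three known results. In the last two, $\Phi$ is a convex Lipschitz function of a standard Gaussian vector. Each $L^u$ is of this form.

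**(G1)** (Sudakov–Fernique; see the proof in [3].) If $\xi,\eta$ are centered Gaussian vectors with $\mathbb E(\xi_i-\xi_j)^2\leq\mathbb E(\eta_i-\eta_j)^2$ for all $i,j$, then $\mathbb E\log\sum_ie^{\xi_i}\leq\mathbb E\log\sum_ie^{\eta_i}$.

**(G2)** (Paouris and Valettas [18].) If $M$ is a median of $\Phi$, then $\mathbb P\big(\Phi<M-x\,\mathbb E(\Phi-M)_+\big)\leq e^{-cx^2}$ for all $x>0$, with $c>0$ universal.

**(G3)** (Chen [4, Theorem 1].) The function $\lambda\mapsto\lambda^{-1}\log\mathbb E[e^{\lambda\Phi}]$, extended by $\mathbb E[\Phi]$ at $0$, is convex on $\mathbb R$. In particular, each $g_k$ is convex.

### 2.2 Two lemmas on the subtrees

**Lemma 2.2.** *Let $|u|=k<N$, with children $u_1,u_2$. There is a centered Gaussian variable $D$ of variance $\tau_k$, independent of $(L^{u_1},L^{u_2})$, such that*
$$L^u=\frac{L^{u_1}+L^{u_2}}2+\log\cosh\Big(\frac{L^{u_1}-L^{u_2}}2+D\Big).$$

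*Proof.* Let $\xi_i=\beta(X_{u_i}-X_u)+G^{u_i}$. The four variables $\xi_1,\xi_2,L^{u_1},L^{u_2}$ are independent, and $\xi_i$ has variance $v_{k+1}+\tau_{k+1}=2\tau_k$. We have
$$G^u=\frac{\xi_1+\xi_2}2,\qquad 2^kZ^u=\frac12\big(e^{\xi_1+L^{u_1}}+e^{\xi_2+L^{u_2}}\big).$$
The identity follows with $D=(\xi_1-\xi_2)/2$. ∎

**Lemma 2.3.** *For $0\leq j\leq k\leq N$,*
$$0\leq\phi_j-\phi_k\leq\beta\sqrt{2N(k-j)\log2}.\tag{2.3}$$
*In the Lipschitz case, if $L'$ is an independent copy of $L^u$, then also*
$$\phi_j-\phi_k\leq\frac{\bar v}2(k-j),\qquad\mathbb E|L^u-L'|\leq2\log2+\bar v.\tag{2.4}$$

*Proof.* The first inequality in (2.3) follows from Lemma 2.2. If $|u|=j$, then $\log Z^u-(k-j)\log2$ is at most the maximum of the $2^{k-j}$ variables $\beta(X_w-X_u)+\log Z^w$, where $w\geq u$ and $|w|=k$. Each is a $\beta\sqrt N$-Lipschitz function of a standard Gaussian vector, with mean $\phi_k-k\log2$. The usual bound on a maximum of sub-Gaussian variables completes the proof of (2.3).

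For (2.4), fix $|u|=k$ and $a\in[0,\bar v]$. Let $Z^{[a]}$ be the partition function of a tree with level variances $(a,v_{k+1},\dots,v_N)$. Compare this tree with the one with level variances $(v_{k+1},\dots,v_N,\bar v)$. For each $i$, the sum of the last $i$ variances is at least as large in the second tree. We apply (G1), and then Jensen's inequality to the last level of the second tree, to get
$$\mathbb E\log Z^{[a]}\leq\mathbb E\log Z^u+\log2+\bar v/2 .$$
For $k\geq1$, the choice $a=v_k$ gives $\phi_{k-1}-\phi_k\leq\bar v/2$.

For $a=0$, we have $Z^{[0]}=Z_1+Z_2$ with $Z_1,Z_2$ independent copies of $Z^u$. Following Dekking and Host [6], we write
$$\mathbb E\log(Z_1+Z_2)\geq\mathbb E\max_i\log Z_i=\mathbb E\log Z^u+\tfrac12\mathbb E|\log Z_1-\log Z_2| .$$
Finally, $\log Z_1-\log Z_2$ is distributed as $L^u-L'$ plus an independent centered variable. Its expected absolute value is therefore at least $\mathbb E|L^u-L'|$. ∎

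### 2.3 Proof of Proposition 2.1

In the general case, the Poincaré inequality gives $\mathrm{Var}(L^u)\leq\mathrm{Var}(\log Z^u)\leq\beta^2N$, hence the first bound. Since $g_k'(0)=-\mathrm{Var}(L^u)/2$, convexity gives $g_k(s)\geq\phi_k-s\beta^2N/2$, hence the second.

In the Lipschitz case, let $b=2\log2+\bar v$ and let $M$ be a median of $L^u$. By (2.4),
$$|M-\phi_k|\leq\mathbb E|L^u-M|\leq\mathbb E|L^u-\phi_k|\leq b .$$
Now (G2) gives $\mathbb P(L^u<\phi_k-b-xb)\leq e^{-cx^2}$ for $x>0$. Hence $\mathbb E[e^{-2(L^u-\phi_k)}]\leq C$, and $g_k(s)\geq g_k(2)\geq\phi_k-C$ for $s\leq2$. ∎

## 3 Moments of large order via a bootstrap argument

We now pass from small orders to all orders. Let $\sigma_k^2(s)$ be the variance of $L^u$, $|u|=k$, under the probability measure with density proportional to $e^{-sL^u}$.

**Proposition 3.1.** *In both cases, for all $s>0$,*
$$\phi_{k(\kappa s)}-C\leq g(s)\leq\phi_{k(s/\kappa)}+C,\tag{3.1}$$
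$$\sigma_0^2(s)\leq-2g'(s)\leq C\kappa/s.\tag{3.2}$$
*In the Lipschitz case, for all $s\geq1$ and $0\leq j\leq N$,*
$$0\leq g(s)-g_j(2^{-j}s)\leq C\sqrt{2^j/s}.\tag{3.3}$$

We need a bound on the tilted variance and a one-step inequality.

**Lemma 3.2.** *For $0\leq s'<s$,*
$$\sigma_k^2(s)\leq-2g_k'(s)\leq2\,\frac{g_k(s')-g_k(s)}{s-s'}.$$

*Proof.* The variance $\sigma_k^2(s)$ is the second derivative of $-sg_k(s)$, which equals $-2g_k'(s)-sg_k''(s)$. Both inequalities now follow from the convexity of $g_k$. ∎

**Lemma 3.3.** *For $s>0$ and $k<N$,*
$$0\leq g_k(s)-g_{k+1}(s/2)\leq\frac1s\Big(\frac12\log(1+s\tau_k)+\phi_{k+1}-g_{k+1}(s/2)\Big).$$

*Proof.* Let $\mathbb E^*$ denote expectation after tilting by $e^{-s(L^{u_1}+L^{u_2})/2}$. Under this tilt, $L^{u_1},L^{u_2},D$ remain independent and $D$ keeps its law. The variable $U=(L^{u_1}-L^{u_2})/2$ satisfies $\mathbb E^*[U^2]=\sigma_{k+1}^2(s/2)/2$. By Lemma 2.2,
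$$g_k(s)-g_{k+1}(s/2)=-\frac1s\log\mathbb E^*\big[\cosh(U+D)^{-s}\big]\geq0 .$$
For the upper bound we use $\cosh x\leq e^{x^2/2}$, integrate over $D$, and apply Jensen's inequality:
$$\mathbb E^*\big[\cosh(U+D)^{-s}\big]\geq\frac{1}{\sqrt{1+s\tau_k}}\,\mathbb E^*\exp\Big(-\frac{sU^2}{2(1+s\tau_k)}\Big)\geq\frac{\exp\big(-s\sigma_{k+1}^2(s/2)/4\big)}{\sqrt{1+s\tau_k}}.$$
Lemma 3.2 with $s'=0$ gives $s\sigma_{k+1}^2(s/2)/4\leq\phi_{k+1}-g_{k+1}(s/2)$. ∎

*Proof of Proposition 3.1.* Put $s_j=2^{-j}s$ and $\gamma_j=g_j(s_j)$. Then $\gamma_0=g(s)$ and $\gamma_j\leq\phi_j$. By Lemma 3.3 the sequence $(\gamma_j)$ is non-increasing.

Let $K=k(\kappa s)$. Either $s_K\leq2/\kappa$, or $K=N$ and $\gamma_K=\phi_K$. By Proposition 2.1,
$$\gamma_j\geq\gamma_K\geq\phi_K-C\qquad\text{for all }j\leq K.\tag{3.4}$$
This proves the lower bound in (3.1). For the upper bound we separate the two cases.

**The Lipschitz case.** The bound is trivial for $s<1$, so let $s\geq1$. For $j<K$ we have $s_j\geq2^{K-j}\geq2$. By (3.4) and (2.4),
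$$\phi_{j+1}-\gamma_{j+1}\leq\phi_{j+1}-\phi_K+C\leq C(K-j)\leq C\log s_j .$$
Lemma 3.3 then gives $\gamma_j-\gamma_{j+1}\leq Cs_j^{-1}\log s_j\leq Cs_j^{-1/2}$. Summing a geometric series proves (3.3) for $j\leq K$. In particular $\gamma_0\leq\gamma_K+C\leq\phi_K+C$, which is the upper bound in (3.1).

If $K<j\leq N$, then $s_j<2^{K+1-j}\leq1$. Proposition 2.1 and (2.4) give
$$\gamma_0-\gamma_j\leq\phi_K-\phi_j+C\leq C(j-K)\leq Cs_j^{-1/2}.$$
This completes the proof of (3.3).

**The general case.** Let $K'=k(s/N)$. For $j<K'$ we have $s_j\geq2^{K'-j}N$. By Lemma 3.3, (2.1) and the inequality $\log(1+x)\leq\sqrt x$,
$$\gamma_j-\gamma_{j+1}\leq C\sqrt{N/s_j}+CN/s_j\leq C2^{-(K'-j)/2}.$$
Hence $\gamma_0\leq\gamma_{K'}+C\leq\phi_{K'}+C$.

It remains to prove (3.2). By Lemma 3.2 with $s'=s/2$, it suffices to show that $g(s/2)-g(s)\leq C\kappa$. This follows from (2.1) in the general case, and from (3.1) and (2.4) in the Lipschitz case. ∎

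## 4 Proofs of Theorems 1.2 and 1.3

Theorem 1.2 is (2.2) combined with (3.1) for $\kappa=1$. Theorem 1.3 needs two more lemmas.

**Lemma 4.1.** *If $k_N/N\to t\in[0,1]$, then $\phi_{k_N}/N\to F_\beta(t)$. The function $F_\beta$ is continuous and non-increasing.*

*Proof.* By (2.3), changing $k_N$ by $o(N)$ changes $\phi_{k_N}$ by $o(N)$. If $A(t)=1$, then $\phi_{\lceil tN\rceil}=N\log2=NF_\beta(t)$. Otherwise, let
$$A^*(x)=\frac{A(t+(1-t)x)-A(t)}{1-A(t)},$$
which satisfies Assumption 1.1. Take $k\in\{\lfloor tN\rfloor,\lceil tN\rceil\}$ and $n=N-k$. We compare a subtree rooted at depth $k$ with the CREM of depth $n$, covariance function $A^*$ and inverse temperature $\beta_N=\beta\sqrt{N(1-A(t))/n}$. For two leaves that separate $i$ generations below the root, the variances of the difference of the exponents are, respectively,
$$2\beta^2N\Big(1-A\Big(\frac{k+i}N\Big)\Big)\qquad\text{and}\qquad2\beta^2N\Big(1-A\Big(t+(1-t)\frac in\Big)\Big).$$
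The first is at most the second if $k=\lceil tN\rceil$, and at least the second if $k=\lfloor tN\rfloor$. So (G1) bounds $\mathbb E\log Z^u$, $|u|=k$, from above in the first case and from below in the second.

We have $\beta_N\to\beta^*=\beta\sqrt{(1-A(t))/(1-t)}$. The expected log-partition function is monotone in the inverse temperature, and the limit in (1.1) is continuous in it. Both bounds, divided by $N$, therefore converge to
$$(1-t)\int_0^1f\Big(\beta^*\sqrt{(\widehat{A^*})_0'(x)}\Big)dx=\int_t^1f\Big(\beta\sqrt{\hat A_t'(x)}\Big)dx .$$
This proves the convergence. The properties of $F_\beta$ follow by passing to the limit in (2.3). ∎

**Lemma 4.2.** *For every $t\in[0,1)$, we have $\hat B_t'=\psi(\hat A_t')$ almost everywhere on $[t,1]$.*

*Proof.* The function $A$ is upper semicontinuous. Hence $\hat A_t$ is continuous, the contact set $\mathcal K=\{x\in[t,1]:A(x)=\hat A_t(x)\}$ is closed and contains $t$ and $1$, and $\hat A_t$ is affine on each component of $[t,1]\setminus\mathcal K$. We call these components gaps. The function
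$$h(x)=B(t)+\int_t^x\psi(\hat A_t')$$
is continuous, concave, and affine on each gap. We show that $B=h$ on $\mathcal K$ and $B\leq h$ on the gaps. These two facts imply $h=\hat B_t$.

Let $x\in[t,1)$ and $b\in\mathcal K\cap[x,1]$. We have $A\leq\hat A_x\leq\hat A_t$ on $[x,1]$, so the two majorants agree on $\mathcal K\cap[x,1]$. As $\hat A_x$ is concave and $\hat A_t$ is affine on the gaps, they agree on all of $[b,1]$. The same holds for $\hat A_b$. Since $F_\beta(x)=\log2+\int_x^1\psi(\hat A_x')$, we obtain
$$B(b)-B(x)=\int_x^b\psi(\hat A_x').\tag{4.1}$$
Taking $x=t$ shows that $B=h$ on $\mathcal K$.

Now let $x$ lie in a gap with right endpoint $b$, on which $\hat A_t$ has slope $\lambda$. The concave function $\hat A_x$ lies below $\hat A_t$ and meets it at $b$. Hence $\hat A_x'\geq\lambda$ on $[x,b)$. By (4.1),
$$B(b)-B(x)\geq\psi(\lambda)(b-x)=h(b)-h(x),$$
so $B(x)\leq h(x)$. ∎

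*Proof of Theorem 1.3.* Both $k(Ns_N)/N$ and $k(s_N/N)/N$ tend to $t$. Part (i) thus follows from (2.2), (3.1) and Lemma 4.1. Part (ii) follows from Lemmas 4.1 and 4.2, since $\int_t^1\hat A_t'=1-A(t)$. ∎

**Remark 4.3.** Suppose that the bound of Theorem 1.2 holds with some constant $C$. Continuity of $g$ at $s=2^k$ gives $\phi_{k-1}-\phi_k\leq2C$ for $1\leq k\leq N$. Lemma 2.2 gives $\phi_{k-1}-\phi_k\geq\mathbb E|D|-\log2$, where $D$ has variance $\tau_{k-1}\geq v_k/2$. So $v_k$ is bounded uniformly in $k$ and $N$. This makes $A$ Lipschitz on the rationals, and hence on $[0,1]$ by monotonicity.

## 5 Proofs of Theorem 1.5 and Corollary 1.6

Both parts of Theorem 1.5 come from the following bounds.

**Proposition 5.1.** *In both cases, for all $r\geq1$,*
$$\phi_{k(2\kappa m)}-C\leq q(r)+\sqrt{2\tau r}\leq\phi_{k(m/(C\kappa^2))}+C\sqrt\kappa .$$

We first bound the left tail of $L$ from below.

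**Lemma 5.2.** *There is a constant $C_1\geq1$ such that for all $\rho\geq1$,*
$$\mathbb P\big(L\leq\phi_{k(\rho/(C_1\kappa^2))}+C\sqrt\kappa\big)\geq e^{-\rho}.$$

*Proof.* Let $s\geq1$. By (3.2), $g(s)-g(2s)\leq C\kappa$. The Paley–Zygmund inequality for $e^{-sL}$ gives
$$\mathbb P\big(L\leq g(s)+1\big)\geq(1-e^{-s})^2e^{-2s(g(s)-g(2s))}\geq e^{-C_1\kappa s}.$$
If $\rho\geq C_1\kappa$, take $s=\rho/(C_1\kappa)$ and use (3.1). Otherwise the index of $\phi$ in the statement is $0$. In that case the probability is at least $1/2$, by Proposition 2.1 and Markov's inequality. ∎

*Proof of Proposition 5.1.* By Chernoff's bound and (2.2),
$$q(r)\geq g(s)-\frac{\tau s}2-\frac rs\qquad\text{for every }s>0 .$$
Take $s=\sqrt2\,m$. The quantity $\tau s/2+r/s$ equals $\sqrt{2\tau r}$ if $\tau r\geq1$, and is at most $\sqrt2$ otherwise. The lower bound follows from (3.1).

For the upper bound, note that $\mathbb E|\log Z-\phi_0|\leq C\sqrt\kappa$. Markov's inequality gives
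$$q(r)\leq q(1)\leq\phi_0+C\sqrt\kappa.\tag{5.1}$$
This settles the case $r\leq3$, where $k(m/(2C_1\kappa^2))=0$ and $\sqrt{2\tau r}\leq C\sqrt\kappa$.

Let $r>3$. Put $\rho=\max\{1,m/2\}\leq r/2$ and $x=\sqrt{2r-2\rho-1}$. With $\varphi$ the standard normal density,
$$\mathbb P\big(G\leq(1-x)\sqrt\tau\big)\geq e^{-x^2/2}\int_{-1}^1e^{xz}\varphi(z)\,dz\geq e^{-(x^2+1)/2}=e^{-(r-\rho)}.$$
Since $G$ and $L$ are independent, Lemma 5.2 yields
$$q(r)\leq\phi_{k(m/(2C_1\kappa^2))}-x\sqrt\tau+C\sqrt\kappa .$$
Finally, since $m\leq\sqrt{r/\tau}$,
$$\sqrt{2\tau r}-x\sqrt\tau\leq\frac{(2\rho+1)\sqrt\tau}{\sqrt{2r}}\leq\frac{(m+3)\sqrt\tau}{\sqrt{2r}}\leq1+3\sqrt\tau\leq C\sqrt\kappa .\qquad∎$$

*Proof of Theorem 1.5.* Combine Proposition 5.1 with (2.4) for part (i), and with Lemma 4.1 for part (ii). ∎

*Proof of Corollary 1.6.* We have $\tau\leq\beta^2N2^{-t_0N}$, and $\tau\geq\beta^2N2^{-j}A(j/N)$ for every $j\leq N$. Hence $\tau=2^{-t_0N+o(N)}$.

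For (i), fix $x>0$ and take $r=x^2N^2/(2\tau)$. Then $r\to\infty$ and $m=2^{t_0N+o(N)}$, so $q(r)/N\to F_\beta(t_0)-x$. For large $N$, the quantity $-\log\mathbb P(Z\leq e^{Ny})$ is therefore at least $r$ if $x<F_\beta(t_0)-y$, and at most $r$ if $x>F_\beta(t_0)-y$. This proves (i).

For (ii), fix $x\in(0,t_0)$ and take $r=2^{xN}$. Then $\tau r\to0$ and $m=r$ for large $N$, so $q(r)/N\to F_\beta(x)$. The same comparison proves (ii) once we know that the solution of $F_\beta(t)=y$, which exists by continuity, is unique.

Suppose that $F_\beta(t)=y$ and $t<x<t_0$. We show that $F_\beta(x)<y$. Since $A$ vanishes on $[t,t_0)$, the point $x$ lies in a gap $(t,b)$ of $\hat A_t$, with slope $\lambda=A(b)/(b-t)$. We must have $\beta^2\lambda>2\log2$, because otherwise $F_\beta(t)=\log2+\beta^2/2\geq F_\beta(0)$. The ratio $\psi(a)/a$ is strictly decreasing for $\beta^2a\geq2\log2$. By (4.1) and Jensen's inequality,
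$$B(b)-B(x)\leq(b-x)\,\psi\Big(\frac{A(b)}{b-x}\Big)<(b-t)\,\psi\Big(\frac{A(b)}{b-t}\Big)=B(b)-B(t).$$
Hence $F_\beta(x)<F_\beta(t)$. ∎

## 6 Proof of Theorem 1.7

We are now in the Lipschitz case, and we write $q=q(r)$. We first show that Chernoff's bound is nearly attained at an order that is at least a constant multiple of $m$.

**Lemma 6.1.** *For each $r\geq1$ there is $s\geq\max\{1,m/C\}$ such that*
$$r+sq+\frac{\tau s^2}2-sg(s)\leq C\sqrt s.\tag{6.1}$$

*Proof.* Let $\mathbb Q_s$ be the probability measure with density proportional to $Z^{-s}$. Under $\mathbb Q_s$, the variables $G$ and $L$ are independent, and $G$ is Gaussian with mean $-\tau s$ and variance $\tau$. The mean of $\log Z$ is
$$M(s)=g(s)+sg'(s)-\tau s .$$
This function is continuous and tends to $-\infty$ as $s\to\infty$. By (3.1), (3.2) and (5.1), there is a constant $b$ such that $M(1)+b\geq q$ and $\sigma_0^2(s)\leq b^2/(4s)$ for all $s>0$. We may therefore choose $s\geq1$ with $M(s)+b/\sqrt s=q$.

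Under $\mathbb Q_s$, the variable $L$ is within $b/\sqrt s$ of its mean with probability at least $3/4$. Since $\tau\leq C$, we have $G+\tau s\in[-1/\sqrt s,0]$ with probability at least $c/\sqrt s$. When both events occur, $q-(2b+1)/\sqrt s\leq\log Z\leq q$. Hence
$$e^{-r}=\mathbb E[Z^{-s}]\;\mathbb E_{\mathbb Q_s}\big[Z^s\,\mathbf 1_{\{\log Z\leq q\}}\big]\geq\exp\Big(\frac{\tau s^2}2-sg(s)+sq-C\sqrt s\Big),$$
which is (6.1). Inserting $q\geq M(s)$ in (6.1) and using (3.2), we get
$$r\leq\frac{\tau s^2}2-s^2g'(s)+C\sqrt s\leq\frac{\tau s^2}2+Cs .$$
So $s\geq\sqrt{r/\tau}$ or $s\geq r/(2C)$, which gives the lower bound on $s$. ∎

*Proof of Theorem 1.7 (i).* Let $\bar L_j=2^{-j}\sum_{|u|=j}L^u$. The average of $\beta X_u+G^u$ over $|u|=j$ is $G$, so
$$\Delta_j=\log Z-G-\bar L_j .$$
The variables $L^u$, $|u|=j$, are independent under $\mathbb P$. They are functions of $\tilde X$, so they are jointly independent of $G$. With $s$ from Lemma 6.1,
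$$\mathbb E^r[e^{s\Delta_j}]\leq e^{r+sq}\,\mathbb E\big[Z^{-s}e^{s\Delta_j}\big]=\exp\Big(r+sq+\frac{\tau s^2}2-sg_j(2^{-j}s)\Big).$$
Jensen's inequality, (6.1) and (3.3) give
$$\mathbb E^r[\Delta_j]\leq g(s)-g_j(2^{-j}s)+\frac C{\sqrt s}\leq C\sqrt{2^j/s}\leq C\sqrt{2^j/m}.\qquad∎$$

*Proof of Theorem 1.7 (ii).* For a random variable $Y$, let $H(Y)$ be the relative entropy of its law under $\mathbb P^r$ with respect to its law under $\mathbb P$. Relative entropy with respect to a product measure is superadditive, and that of $\mathbb P^r$ with respect to $\mathbb P$ equals $r$. Hence
$$H(G)+H(\tilde X)\leq r.\tag{6.2}$$

We claim that $H(\tilde X)\leq Cm$. If $m=r$, this follows from (6.2). Otherwise $m=\sqrt{r/\tau}$, and we put $\lambda=\sqrt2\,m$. The variational formula for relative entropy gives
$$H(G)\geq-\lambda\,\mathbb E^r[G]-r,\qquad H(\tilde X)\geq2\lambda\big(g(2\lambda)-\mathbb E^r[L]\big).$$
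Under $\mathbb P^r$ we have $G+L\leq q$. By Theorem 1.5 (i), (3.1) and (2.4), we also have $g(2\lambda)-q\geq\sqrt{2\tau r}-C$. Therefore
$$H(G)+\tfrac12H(\tilde X)\geq\lambda\big(\sqrt{2\tau r}-C\big)-r=r-C\lambda .$$
Subtracting this from (6.2) proves the claim.

The $2^j$ fields $\tilde X^u$, $|u|=j$, are functions of $\tilde X$. They are i.i.d. under $\mathbb P$, and identically distributed under $\mathbb P^r$ by the symmetry of the tree. Superadditivity gives $2^jH(\tilde X^u)\leq H(\tilde X)\leq Cm$. Since $\mu^u$ is a function of $\tilde X^u$, this proves (ii). ∎

*Proof of Theorem 1.7 (iii).* Fix $\ell\in\mathbb N$, and let $j=k(m)-\ell$ and $|u|=j$. Denote the integral in the statement by $I$.

We first work under $\mathbb P$. By Lemma 4.1 and the Poincaré inequality, $N^{-1}\log Z^u$ converges in probability to $\int_t^1f\big(\beta\sqrt{\hat A_t'}\big)$. With $j$ unchanged, this holds for every value of $\beta>0$. The functions are convex in $\beta$ and the limit is differentiable, so the derivatives converge in probability as well. We have
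$$S(\mu^u)=\log Z^u-\beta\,\partial_\beta\log Z^u,\qquad f(x)-xf'(x)=(\log2-x^2/2)_+ .$$
Hence $S(\mu^u)/N\to I$ in $\mathbb P$-probability.

By (ii) and the entropy inequality, every event $E$ determined by $\mu^u$ satisfies
$$\mathbb P^r(E)\leq\frac{\log2+C2^\ell}{\log(1/\mathbb P(E))}.$$
The convergence therefore also holds in $\mathbb P^r$-probability. Since $0\leq S(\mu^u)\leq N\log2$, we get $\mathbb E^r|S(\mu^u)/N-I|\to0$.

Let $\delta=\sum_{|u|=j}|\mu(u)-2^{-j}|$. By (i) and Pinsker's inequality, $\mathbb E^r[\delta]\leq C2^{-\ell/4}$. The chain rule for entropy reads
$$S(\mu)=-\sum_{|u|=j}\mu(u)\log\mu(u)+\sum_{|u|=j}\mu(u)S(\mu^u).$$
By Fano's inequality, the first term is within $\delta N+1$ of $j\log2$. The second is within $\delta N$ of $2^{-j}\sum_{|u|=j}S(\mu^u)$. Consequently,
$$\limsup_{N\to\infty}\mathbb E^r\Big|\frac{S(\mu)}N-t\log2-I\Big|\leq C2^{-\ell/4}.$$
Letting $\ell\to\infty$ completes the proof. ∎
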